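\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,fullpage,parskip,enumitem}
\usepackage[algo2e,ruled]{algorithm2e}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\e}{\varepsilon}
\newcommand{\rs}{\rho^\star}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Pall}{\Pi_{\mathrm{all}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Rates for ROI Maximization,\\ With and Without a Policy Class}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent tests a stream of $N$ innovations, accepts or rejects each one, and is judged by its return on investment (ROI), the value gained per sample drawn. For nested classes of $K$ policies with suboptimality gap $\Delta$, Cesa-Bianchi, Cesari, Mansour, and Perchet obtained the convergence rate $\wt\cO(\min\{K^3/(\Delta^2N),KN^{-1/3}\})$ and conjectured that the exponent $1/3$ is optimal. We prove the conjecture and determine the dependence on $K$: at a fixed confidence level, the minimax rate is $\Theta(N^{-1/3}+\sqrt{K/N})$ whenever $N\ge K\ln^3(2K)$. The same algorithm attains $\wt\cO((\Delta^{-2}+K\Delta^{-1})/N)$, which is tight up to logarithms. We then show that an agent free to use any policy can compete with the best of \emph{all} policies at the optimal rate $\Theta(N^{-1/3})$, with no assumption on the distribution of the innovations.
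\end{abstract}

\section{Introduction}
An organization that evaluates many proposals has to choose how much evidence to collect on each. Long tests prevent mistakes, while short tests leave resources for other proposals. The right balance depends on how good proposals tend to be, and this must be learned from the tests themselves. We determine how fast it can be learned in the model of Cesa-Bianchi, Cesari, Mansour, and Perchet \cite{roi}.

\paragraph{A motivating example.}
Suppose that a platform runs sequential A/B tests and wants to tune the maximum length of a test, choosing among the values $1,\dots,K$. The guarantee of \cite{roi} applies once $K^3$ innovations have been tested. It thus suggests that merely allowing long tests makes learning much slower. We show that in this example the rate does not depend on $K$. The platform can even learn the entire stopping rule at the same rate.

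\paragraph{The model.}
The values of the innovations are i.i.d.\ and are never revealed. For each innovation, the agent draws noisy binary samples of its value at unit cost, stops, and accepts or rejects. A rule for doing so is a \emph{policy}. The regret $R_N$ is the difference between the best ROI in a given class of policies and the ROI of the agent over $N$ tasks.

\paragraph{Challenges.}
Estimating the reward of a policy may require samples that the policy would not draw. Its cost can be observed directly, but may be dominated by rare, very long tests. The two difficulties call for different amounts of exploration. When all policies are allowed, there is also no longest policy, and the number of policies of a given length is at least exponential in that length.

\paragraph{Main contributions.}
The following rates hold at a fixed confidence level. The theorems also give the dependence on the confidence.
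\begin{center}
\begin{tabular}{lll}
\toprule
Policy class & Upper bound in \cite{roi} & This paper\\
\midrule
$K$ nested policies & $\wt\cO(KN^{-1/3})$ & $\Theta\bigl(N^{-1/3}+\sqrt{K/N}\bigr)$\\
\quad range of $N$ & $N\ge K^3$ & $N\ge K\ln^3(2K)$\\
$K$ nested policies, gap $\Delta$, large $N$ & $\wt\cO\bigl(K^3/(\Delta^2N)\bigr)$ & $\wt\Theta\bigl((\Delta^{-2}+K\Delta^{-1})/N\bigr)$\\
All caps of one stopping rule & $\wt\cO(K'N^{-1/3})$ & $\Theta(N^{-1/3})$\\
All policies & none & $\Theta(N^{-1/3})$\\
\bottomrule
\end{tabular}
\end{center}
Here $K'$ is an instance-dependent bound on the index of an optimal policy, which a preprocessing step of \cite{roi} returns if it halts. Our upper bounds are Theorem~\ref{t:finite}, Corollary~\ref{c:countable}, and Theorem~\ref{t:all}. The lower bounds, which are worst-case over classes of the given type, are in Theorem~\ref{t:lower}. They settle the conjecture of \cite{roi} that $N^{-1/3}$ cannot be improved.

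\paragraph{Limitations.}
For $N<K\ln^3(2K)$, and for the version of the regret defined through expectations, our bounds match only up to logarithmic factors. The constants are large and have not been optimized. The algorithm for all policies relies on the samples being binary, and we make no claim about its running time.

\section{Related Work}
To our knowledge, the bounds of \cite{roi} are the best available for this problem, and no lower bound on the rate was known. We use two ideas from that paper: extra samples yield unbiased reward estimates, and the longest surviving policy gives feedback on all shorter ones.

\paragraph{Maximizing a ratio online.}
Reward per unit of cost is also the objective in renewal optimization \cite{neely}, online allocation of time \cite{boursier}, and budgeted bandits \cite{cayci}. In those models the learner sees the reward of its action, possibly with noise, at no additional charge. Replacing a ratio by a priced difference goes back at least to Dinkelbach \cite{dinkelbach}. Elimination in phases, with confidence levels that vary across phases, is a standard bandit technique \cite{auer,karnin}.

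\paragraph{Paying for feedback.}
An average regret of order $N^{-1/3}$ is typical when informative actions are suboptimal, and our first lower bound follows the pattern used for weakly observable feedback graphs \cite{alon}. Chen and Al Kontar \cite{chen} find this rate for learning sequential testing policies. Their objective is additive, their tests are noiseless and finite in number, and their upper bounds grow with that number. In our model the feedback cannot be designed freely, because one distribution determines both rewards and observations. We hide information by matching moments, as is done for binomial mixtures \cite{tian}.

\paragraph{Bayesian sequential tests.}
For a known prior, Schmit, Shah, and Johari \cite{schmit} compute a policy that minimizes the time to a discovery in a stream of experiments. It is classical that Bayes tests have a threshold form \cite{sobel,brown} and exponentially bounded stopping times \cite{berk}. Lemma~\ref{l:structure} is a version of these facts for our objective. What we add is that threshold policies can be evaluated simultaneously, under an unknown prior, with no penalty for their number.

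\section{Setting and Notation}
In task $n$, a value $\mu_n$ is drawn independently from an unknown \emph{prior} $\nu$ on $[-1,1]$. Given $\mu_n$, the samples $X_{n,1},X_{n,2},\ldots\in\{-1,1\}$ are i.i.d.\ with mean $\mu_n$. We omit $n$ when discussing a generic task.

A \emph{policy} $\pi=(\tau,A)$ consists of a bounded stopping time $\tau\ge1$ and a decision $A\in\{0,1\}$ determined by the first $\tau$ samples. Its reward, cost, and ROI are
\[
r(\pi)=\E[\mu A],\qquad c(\pi)=\E[\tau],\qquad \rho(\pi)=r(\pi)/c(\pi).
\]
In particular, $|\rho(\pi)|\le1/c(\pi)\le1$. For a class $\Pi$, let $\rs=\sup_{\pi\in\Pi}\rho(\pi)$, and call $g(\pi)=\rs c(\pi)-r(\pi)$ the \emph{loss} of $\pi$.

The agent knows $\Pi$ and $N$. Before each task it selects a member of $\Pi$, possibly at random. As in \cite{roi}, it may add samples that do not affect the decision, and it may replace the decision by ``always reject.'' If $\sigma_n$ is the resulting policy in task $n$, the regret is
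\[
R_N=\rs-\frac{\sum_{n\le N}r(\sigma_n)}{\sum_{n\le N}c(\sigma_n)}
=\frac{\sum_{n\le N}g(\sigma_n)}{\sum_{n\le N}c(\sigma_n)}\le2 .
\]
This is the random quantity to which high-probability bounds refer. Taking the expectation of each sum gives the deterministic version $\overline R_N$ of \cite[Eq.~(2)]{roi}. If $R_N\le\beta$ with probability $1-\delta$, where $\beta\ge0$, and no task uses more than $D$ samples, then $\overline R_N\le\beta+2D\delta$. Our algorithms have $D=\cO(K+N)$, so all our upper bounds transfer to $\overline R_N$ up to logarithmic factors.

Throughout, $\delta\in(0,1/8]$ and $L=\ln(1/\delta)$. The symbols $\cO,\Omega,\Theta$ hide only absolute constants.

Both of our algorithms explore and then commit to one policy. We analyze them on an infinite sequence of tasks. If the positive parts of the exploration losses sum to at most $G$, and the final policy has ROI at least $\rs-e$ with $e\ge0$, then
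\begin{equation}\label{e:account}
R_N\le G/N+e,
\end{equation}
because every task costs at least $1$. This remains true if task $N$ occurs during exploration.

\section{Competing Against \texorpdfstring{$K$}{K} Policies (CALE)}
\paragraph{Nested classes.}
We call a class $\{\pi_k=(\tau_k,A_k)\}_k$ \emph{nested} if $\tau_k\le k$, $\tau_k\le\tau_{k+1}$, and $A_k=\mathrm{accept}(X_1,\dots,X_{\tau_k})$ for a single function $\mathrm{accept}$ on finite sequences. These are the assumptions of \cite[Theorem~1]{roi}. We write $r_k,c_k,\rho_k$ for the reward, cost, and ROI of $\pi_k$. The gap $\Delta$ is the difference between the two largest ROIs, and is zero in case of a tie.

\paragraph{One extra sample is enough.}
Running $\pi_h$ reveals $\tau_k$ and $A_k$ for all $k\le h$. With one more sample it also reveals
\[
Z_k=X_{\tau_k+1}A_k\qquad(k\le h).
\]
Given $\mu$ and the samples up to time $\tau_k$, the next sample has mean $\mu$. Hence $\E Z_k=r_k$. Moreover, $Z_k$ can change with $k$ only when $\tau_k$ increases. Policies of similar cost therefore have similar estimators, which spares us a union bound over $k$.

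\paragraph{Costs need more tasks than rewards.}
To estimate the ROIs within $\gamma$, about $\gamma^{-2}$ extra samples suffice for the rewards. The costs may need $K\gamma^{-2}$ samples, but these can be collected while running a policy that is already $\cO(\gamma)$-optimal. Algorithm~\ref{a:cale} keeps the two budgets separate. It starts by estimating all costs within a constant factor, so that it can convert a budget of samples into a number of tasks. Let
\[
\e=\max\bigl\{(L/N)^{1/3},\sqrt{KL/N}\bigr\},
\qquad\text{so that}\qquad
\e\le\Bigl(\frac1{\e^2}+\frac K\e\Bigr)\frac LN\le2\e .
\]

\begin{algorithm2e}[ht]
\DontPrintSemicolon\LinesNumbered
\KwIn{nested class of $K\ge2$ policies, number of tasks $N$, confidence $\delta$}
let $I=\lceil\log_2K\rceil$, $\ell=\max\{1,\lceil\log_2(1/\e)\rceil\}$, and $U=C=\{1,\dots,K\}$\;
let $u_0=\ln\frac{2(I+1)}\delta$, and $u_j=\ln\frac{16\min\{j,\ell+1-j\}^2}\delta$ for $1\le j\le\ell$\;
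let $\gamma_j=2^{-j}$ and $m_j=\lceil10^8u_j/\gamma_j^2\rceil$ for $0\le j\le\ell$\;
\For{stage $i=0,\dots,I$, as long as $U\ne\emptyset$}{
run $\pi_{\max U}$ on $2^im_0$ new tasks, and let $\bar c_k$ be the average of $\tau_k$ over them\;
for each $k\in U$ with $\bar c_k\ge K2^{-i}$, set $\wt c_k=\bar c_k$ and remove $k$ from $U$\;}
\For{phase $j=1,\dots,\ell$, as long as $|C|>1$}{
let $h=\max C$ and $n_j=\lceil Km_j/\wt c_h\rceil$\;
run $\pi_h$ on $n_j$ new tasks, drawing one extra sample in the first $m_j$\;
for $k\in C$, let $\wh r_k$ be the average of $Z_k$ over those $m_j$ tasks\;
for $k\in C$, let $\wh c_k=\wt c_k$ if $\gamma_j\wt c_h\ge1$, and otherwise the average of $\tau_k$ over the $n_j$ tasks\;
with $\wh\rho_k=\wh r_k/\wh c_k$, set $C\gets\{k\in C:\wh\rho_k\ge\max_{k'\in C}\wh\rho_{k'}-2\gamma_j\}$\;}
run any one policy with index in $C$ on all remaining tasks\;
\caption{Calibrate and Eliminate (CALE)\label{a:cale}}
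\end{algorithm2e}

Every index receives a value $\wt c_k\in[1,K]$ by stage $I$. In particular, $n_j\ge m_j$.

\begin{theorem}\label{t:finite}
For every nested class of $K\ge2$ policies, every prior, and every $N$, with probability at least $1-\delta$, CALE satisfies
\[
R_N=\cO\left(\min\left\{\Bigl(\frac LN\Bigr)^{1/3}+\sqrt{\frac{KL}N},\
\Bigl(\frac1{\Delta^2}+\frac K\Delta\Bigr)\frac{L+\ln\ln(8/\Delta)}N\right\}
+\frac{K\ln K\,(L+\ln\ln(2K))}N\right).
\]
The last term is $\cO(\sqrt{KL/N})$ when $N\ge KL\ln^3(2K)$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:cale} in Appendix~\ref{s:appA} shows that, with probability at least $1-\delta$:
\begin{enumerate}[label=(\roman*),nosep]
\item $|\wt c_k-c_k|\le c_k/40$ for all $k$, and the costs of the policies run in any one stage sum to at most $4Km_0$;
\item after phase $j$, the set $C$ contains every optimal index, and $\rho_k\ge\rs-4\gamma_j$ for all $k\in C$.
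\end{enumerate}
Statement (ii) is trivially true for $j=0$. Since $g\le2c$, the stages have total loss at most $8(I+1)Km_0$. This accounts for the last term of the bound.

In phase $j$ we have $g(\pi_h)\le8\gamma_jc_h$ by (ii), and $n_jc_h\le3Km_j$ by (i). An extra sample adds $\rs\le1$ to the loss. Thus the phase contributes at most
\begin{equation}\label{e:phase}
(24K\gamma_j+1)m_j=\cO\bigl((K2^j+4^j)u_j\bigr).
\end{equation}

For the first bound in the minimum we may assume $\e<1$, so that $2^\ell\le2/\e$. Using $u_j\le\ln(16/\delta)+2\ln(\ell+1-j)$, the sum of \eqref{e:phase} over $j\le\ell$ is $\cO((K2^\ell+4^\ell)L)=\cO(N\e)$. The final policy is optimal if $|C|=1$, and otherwise is within $4\gamma_\ell\le4\e$ of optimal. Now apply \eqref{e:account}.

For the second bound, assume $\Delta>0$ and let $J$ be the least positive integer with $4\gamma_J<\Delta$. Then $2^J\le8/\Delta$. If $J\le\ell$, CALE commits to the optimal policy after at most $J$ phases. Summing \eqref{e:phase} with $u_j\le\ln(16J^2/\delta)$ gives the claim. If $J>\ell$, then $\Delta\le4\e$. Hence $(\Delta^{-2}+K\Delta^{-1})L/N\ge\e/16$, and the second bound follows from the first.
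\end{proof}

\section{Competing Against Infinitely Many Policies (DTS)}
\paragraph{Countable nested classes.}
We call a nested class \emph{capped} if $\tau_k=\min\{k,\tau\}$ for a single stopping time $\tau$, which may be infinite. The Hoeffding-type tests that serve as the main example in \cite{roi} form such a class.

\begin{corollary}\label{c:countable}
Let $\Pi=\{\pi_k\}_{k\ge1}$ be nested. There is an algorithm with $R_N=\cO((L/N)^{1/3})$ with probability at least $1-\delta$ whenever $\Pi$ is capped or has an optimal policy of index at most $(N/L)^{1/3}$.
\end{corollary}
\begin{proof}
Assume $N\ge L$ and let $K=1+\lceil(N/L)^{1/3}\rceil$. Run CALE on $\pi_1,\dots,\pi_K$, adding to $C$ the index $0$ of the policy $(\tau_1,0)$, with the exact estimate $\wh\rho_0=\rho_0=0$. Since $\max C\ge1$ whenever $|C|>1$, the analysis is unchanged. The agent's ROI is thus at least $\max_{0\le k\le K}\rho_k-\cO((L/N)^{1/3})$, which settles the second case.

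If $\Pi$ is capped and $k>K$, then $A_k=A_K$ unless $\tau>K$, an event of probability at most $c_K/K$. So either $\rho_k\le0$ or $\rho_k\le r_k/c_K\le\rho_K+1/K$.
\end{proof}

\paragraph{All policies.}
Now let $\Pi=\Pall$ be the set of all policies. Then $\rs$ is the best ROI available to an agent who knows the prior. By truncation, allowing unbounded stopping times of finite mean would not increase it.

\paragraph{A key observation.}
Let $S_d=X_1+\dots+X_d$. A \emph{threshold policy of depth $T$} is given by numbers $s_d^-<s_d^+$. It stops at the first $d$ with $S_d\le s_d^-$ (reject) or $S_d\ge s_d^+$ (accept), and it always stops by time $T$. Such policies are nearly optimal (Lemma~\ref{l:structure}).

For a function $W$ of $X_1,\dots,X_d$, let $\phi_W(s)$ be its average over all sign sequences with sum $s$. By exchangeability, $\phi_W(S_d)=\E[W\mid S_d]$ under every prior. We can therefore estimate $\E W$ by the average $\wh W$ of $\phi_W(S_d)$ over a batch of tasks. For threshold policies, the relevant functions $\phi_W$ have bounded variation, whatever the depth. Evaluating all of them is then a one-dimensional estimation problem.

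\paragraph{Estimating rewards and costs.}
Good policies rarely run much longer than $1/\rs$, so long tests should be explored less often. For a threshold policy of depth $qw$, we cut time into $q$ blocks of length $w$. For $b=1,\dots,q$, define the following functions of $X_1,\dots,X_{bw+1}$:
\[
H_b=\I\{\tau>(b-1)w\},\quad
D_b=\frac1w\sum_{t=(b-1)w}^{bw-1}\I\{\tau>t\},\quad
Y_b=X_{bw+1}\,A\,\I\{(b-1)w<\tau\le bw\}.
\]
Then $r=\sum_b\E Y_b$ and $c=w\sum_b\E D_b$. Using one batch of tasks per block, we set
\begin{equation}\label{e:est}
\wh r=\sum_b\wh Y_b,\qquad \wh c=w\sum_b\wh D_b\ge1,\qquad \wh\rho=\wh r/\wh c .
\end{equation}
Algorithm~\ref{a:dts} finds the block length by trying decreasing guesses $\theta_j$ for $\rs$. It uses the absolute constant $a=\max\{1,25C_0,1/\xi_0\}$, with $C_0$ and $\xi_0$ from Lemma~\ref{l:round}.

\begin{algorithm2e}[ht]
\DontPrintSemicolon\LinesNumbered
\KwIn{number of tasks $N$, confidence $\delta$}
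let $\xi=(L/N)^{1/3}$, $q=\lceil\log_2(1/\xi)\rceil$, and $\theta_j=2^{-j}$\;
\For{round $j=1,2,\dots$, as long as $\theta_j\ge a\xi$}{
let $w=3/\theta_j$\;
for $b=1,\dots,q$, draw $bw+1$ samples in each of $n_b=\lceil2^{-b/4}L/\xi^2\rceil$ new tasks, and reject\;
retain the threshold policies of depth $qw$ with $\wh H_b\le2^{2-b}$ for all $b$\;
let $\wh\pi_j$ maximize the estimate $\wh\rho$ in \eqref{e:est} among the retained policies\;
\lIf{$\wh\rho(\wh\pi_j)\ge2\theta_j$}{run $\wh\pi_j$ on all remaining tasks}}
draw one sample and reject in all remaining tasks\;
\caption{Descending Threshold Search (DTS)\label{a:dts}}
\end{algorithm2e}

\begin{theorem}\label{t:all}
For $\Pi=\Pall$, every prior, and every $N$, with probability at least $1-\delta$, DTS satisfies $R_N=\cO\bigl((L/N)^{1/3}\bigr)$.
\end{theorem}

\begin{proof}
We use Lemmas~\ref{l:structure} and~\ref{l:round} from Appendix~\ref{s:appB}. If there is no round, then $\xi>1/(2a)$ and the claim is trivial. Otherwise $\xi\le\xi_0$. Among the indices with $\theta_j\ge a\xi$, let $J$ be the first with $\theta_J\le\rs/4$, or the last if there is no such index. In both cases $J\le q$ and $\theta_J>\rs/8$. Hence $\rs w\le24$ in all rounds $j\le J$.

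Apply Lemma~\ref{l:round} to each round $j\le J$ with $i=J-j$. The failure probabilities sum to less than $\delta$; assume that no failure occurs. Since $\wh\rho-\rho=\bigl(\wh r-r-\rho(\wh c-c)\bigr)/\wh c$, every policy with $r\ge0$ that is retained in round $j$ satisfies
\begin{equation}\label{e:roierr}
|\wh\rho-\rho|\le e_j:=25C_0\,\xi\,\theta_j/\theta_J\le\theta_j .
\end{equation}
If $\theta_j\le\rs$, the policy of Lemma~\ref{l:structure} is retained and has ROI at least $\rs-\xi\ge0$. Therefore
\begin{equation}\label{e:best}
\theta_j\le\rs\quad\Longrightarrow\quad\wh\rho(\wh\pi_j)\ge\rs-\xi-e_j .
\end{equation}

Suppose that DTS commits in a round $j\le J$. Then $\wh r(\wh\pi_j)\ge2\theta_j$, and the error of this estimate is at most $e_j/25$, so $r(\wh\pi_j)>0$. By \eqref{e:roierr}, $\rs\ge\rho(\wh\pi_j)\ge\theta_j$. Hence $\theta_j/\theta_J\le8$ and $e_j=\cO(\xi)$. Now \eqref{e:roierr} and \eqref{e:best} give
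\[
\rho(\wh\pi_j)\ge\rs-\xi-2e_j=\rs-\cO(\xi).
\]
An exploration task for block $b$ has loss $\rs(bw+1)\le2\rs bw$, and $w$ doubles in each round. The total exploration loss is thus at most $96\sum_bb\,n_b=\cO(L/\xi^2)=\cO(N\xi)$, and \eqref{e:account} gives the result.

Suppose instead that DTS does not commit by round $J$. If $\theta_J\le\rs/4$, then \eqref{e:best} would give $\wh\rho(\wh\pi_J)\ge4\theta_J-\theta_J-\theta_J$, a contradiction. So $J$ is the last round and $\rs<4\theta_J<8a\xi$. Every innovation is rejected, and $R_N=\rs=\cO(\xi)$.
\end{proof}

\section{Impossibility Results}
Let $\pi_k^\circ$ be the policy that stops at the first $-1$ or after $k$ samples, and accepts if all its samples equal $1$. These policies form a capped class.

\begin{theorem}\label{t:lower}
There is an absolute constant $c_0>0$ such that the following hold for all $N$.
\begin{enumerate}[label=(\alph*)]
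\item Let $\Pi$ be any class containing $\pi_1^\circ$ and $\pi_2^\circ$, for instance $\Pall$. For every algorithm there is a prior under which $R_N\ge c_0\min\{1,(L/N)^{1/3}\}$ with probability greater than $\delta$.
\item Let $K\ge2$ and $0<\Delta_0\le c_0$. There are a nested class of $K$ policies and two priors, each with gap at least $\Delta_0$, such that every algorithm satisfies
\[
R_N\ge c_0\min\Bigl\{\Delta_0,\Bigl(\frac1{\Delta_0^2}+\frac K{\Delta_0}\Bigr)\frac LN\Bigr\}
\]
with probability greater than $\delta$ under one of them.
\end{enumerate}
Both bounds also hold for $\overline R_N$, with $L$ replaced by $1$.
\end{theorem}

Taking $\Delta_0=\min\{c_0,\e\}$ in (b) gives $R_N=\Omega(\min\{1,\e\})$. So for $N\ge KL\ln^3(2K)$, the worst-case bound of Theorem~\ref{t:finite} is optimal in $N$, $K$, and $\delta$ simultaneously. Taking $K\ge N$ and repeating $\pi_K$ shows that no vanishing rate holds uniformly over countable nested classes. A restricted class can thus be harder than $\Pall$, in which the agent may interrupt a long test.

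\begin{proof}
Let $G=\sum_{n\le N}g(\sigma_n)$. In the two constructions of Appendix~\ref{s:appC}, all losses are nonnegative and $\rs\ge1/14$. From $\rs c\le1+g$ we get
\[
R_N\ge\frac G{14(N+G)}\ge\frac{\min\{1,G/N\}}{28},
\]
and likewise for $\overline R_N$ with $\E G$ in place of $G$. For (a), use Lemma~\ref{l:moment} with $t=\min\{t_0,(L/N)^{1/3}\}$. For (b), use Lemma~\ref{l:moment} with $\Pi=\{\pi_k^\circ\}_{k\le K}$ and $t=4\Delta_0$ if $K\Delta_0\le1$. Otherwise use Lemma~\ref{l:rare} with $t=63\Delta_0$. The hypotheses of the lemmas hold when $c_0$ is small enough. Choosing $\delta=1/8$ gives the required bounds on $\E G$.
\end{proof}

\section{Conclusions and Open Problems}
The minimax rate for nested classes has two sources. Paying to observe rewards contributes $N^{-1/3}$, and rare long tests contribute $\sqrt{K/N}$. The second term disappears for capped classes and for the class of all policies. It remains open whether the rate $N^{-1/3}$ against all policies extends to samples with no one-dimensional sufficient statistic, and whether the logarithmic factors can be removed for $\overline R_N$.

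\appendix
\section{Technical Lemmas for Theorem~\ref{t:finite}}\label{s:appA}
We write $\Eh$ for an average over $n$ independent copies. We use Bernstein's inequality in the following form \cite[Theorem~2.10]{blm}: if $|W|\le B$, then $|\Eh W-\E W|\le\sqrt{2\E[W^2]v/n}+Bv/n$ with probability at least $1-2e^{-v}$. The next lemma is an instance of chaining with brackets \cite{vdvw}, which we prove in the form we need.

\begin{lemma}\label{l:chain}
Let $f_0=0,f_1,\dots,f_K$ be jointly distributed random variables, and let $z_0=0$ and $1\le z_1\le\dots\le z_K$. Suppose that, for all $0\le k\le k'\le K$, the variable $\omega_{kk'}=\max_{k\le h\le k'}|f_h-f_k|$ satisfies $\omega_{kk'}\le B$ and $\E\omega_{kk'}\le z_{k'}-z_k$. If $u\ge1$ and $n\ge Bu$, then with probability at least $1-e^{-u}$,
\[
|\Eh f_k-\E f_k|\le100\,z_k\sqrt{Bu/n}\qquad\text{for all }k.
\]
\end{lemma}
\begin{proof}
Let $s=\sqrt{Bu/n}\le1$ and $i_*=\lceil\log_2(1/s)\rceil$. For $j\ge0$ and $0\le i\le i_*$, split $[2^j,2^{j+1})$ into $2^i$ equal half-open intervals. Group the indices $k\ge1$ according to the interval containing $z_k$. Let $p_i(k)$ be the first index in the level-$i$ group of $k$, and let $p_{-1}(k)=0$.

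With each group we associate two variables: the increment $f_{p_i(k)}-f_{p_{i-1}(k)}$, and the oscillation $\omega$ between the first and last indices of the group. Either variable $W$ has $|W|\le B$ and $\E W^2\le B2^{j+1-i}$. Apply Bernstein's inequality with $v=u+2i+j+4\le5u(i+1)2^j$. As $s\le2^{1-i}$, we get
\[
|\Eh W-\E W|\le2^js\,b_i,\qquad b_i=\sqrt{20(i+1)2^{-i}}+10(i+1)2^{-i}.
\]
The total failure probability is at most $\sum_{i,j\ge0}4\cdot2^ie^{-u-2i-j-4}\le e^{-u}$.

Let $z_k\in[2^j,2^{j+1})$. Then $f_k$ is the sum of its increments at levels $0,\dots,i_*$ and a remainder. The remainder is bounded in absolute value by the oscillation $\omega$ of its last group, and $\E\omega\le2^{j-i_*}\le2^js$. Its deviation is therefore at most $\Eh\omega+\E\omega\le2^js(2+b_{i_*})$. The claim follows from $\sum_ib_i<70$ and $\max_ib_i<15$.
\end{proof}

\begin{lemma}\label{l:cale}
Statements (i) and (ii) in the proof of Theorem~\ref{t:finite} hold with probability at least $1-\delta$.
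\end{lemma}
\begin{proof}
Each batch consists of new tasks, and its size is determined by the past. So we may apply Lemma~\ref{l:chain} conditionally on the past. We do so once per stage and at most twice per phase. The total failure probability is at most $(I+1)e^{-u_0}+2\sum_{j=1}^\ell e^{-u_j}\le\delta$.

In stage $i$, let $y=K2^{-i}$. Take $f_k=\tau_k/y$, $z_k=1+c_k/y$, and $B=2^i$. This gives $|\bar c_k-c_k|\le(c_k+y)/100$ for $k\in U$. If $\bar c_k\ge y$, it follows that $|\bar c_k-c_k|\le2c_k/99\le c_k/40$. If $\bar c_k<y$, it follows that $c_k\le2y$. Thus the policy run in stage $i$ has cost at most $4K2^{-i}$, which is also true for $i=0$. This proves (i).

We prove (ii) by induction. Consider phase $j$ and write $\gamma=\gamma_j$. For the rewards, take $f_k=Z_k/2$, $z_k=c_k$, and $B=1$. The hypothesis of Lemma~\ref{l:chain} holds because $\omega_{kk'}\le\I\{\tau_k\ne\tau_{k'}\}\le\tau_{k'}-\tau_k$, where $\tau_0=0$. Hence $|\wh r_k-r_k|\le\gamma c_k/50$.

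For the costs, we claim that $|\wh c_k-c_k|\le\eta c_k$ with $\eta=\min\{1,\gamma\wt c_h\}/40$. If $\gamma\wt c_h\ge1$, this is (i). Otherwise take $f_k=\tau_k$, $z_k=c_k$, and $B=K$. We have $100\sqrt{Ku_j/n_j}\le\gamma\sqrt{\wt c_h}/100\le\eta$, which also shows that $n_j\ge Ku_j$.

By the induction hypothesis, all ROIs in $C$ lie in $[\rs-8\gamma,\rs]$. So for $k\in C$,
\[
|\rho_k|\le1/c_h+8\gamma\le10\max\{\gamma,1/\wt c_h\},\qquad\text{and hence}\qquad|\rho_k|\eta\le\gamma/4 .
\]
We conclude that
\[
|\wh\rho_k-\rho_k|=\frac{|\wh r_k-r_k-\rho_k(\wh c_k-c_k)|}{\wh c_k}\le\frac{40}{39}\Bigl(\frac\gamma{50}+\frac\gamma4\Bigr)\le\gamma .
\]
The elimination rule therefore keeps every optimal index and removes every index with $\rho_k<\rs-4\gamma$.
\end{proof}

\section{Technical Lemmas for Theorem~\ref{t:all}}\label{s:appB}
\begin{lemma}\label{l:structure}
Let $\Pi=\Pall$ and $\rs>0$. For all integers $w\ge3/\rs$ and $q\ge1$, some threshold policy of depth $qw$ has ROI at least $\rs-2^{-q}$ and satisfies $\P(\tau>bw)\le2^{-b}$ for all integers $b\ge0$.
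\end{lemma}
\begin{proof}
If $\nu$ is supported on $\{-1,1\}$, then $\pi_1^\circ$ is optimal and has these properties. Otherwise every finite sequence of samples has positive probability. Let $M_d(s)=\E[\mu\mid S_d=s]$. Bayes' rule gives
\[
M_{d+1}(s\pm1)=M_d(s)\pm\frac{\mathrm{Var}(\mu\mid S_d=s)}{1\pm M_d(s)},
\]
so each $M_d$ is nondecreasing on $\{-d,-d+2,\dots,d\}$. The transition operator of $S_d$ is
\[
P_df(s)=\tfrac{1+M_d(s)}2f(s+1)+\tfrac{1-M_d(s)}2f(s-1).
\]
It satisfies $P_dM_{d+1}=M_d$. It also preserves monotonicity, since $P_df(s)$ lies between $f(s-1)$ and $f(s+1)$.

Fix $\theta\in[2\rs/3,\rs)$. Choose $T\ge qw$ such that some policy that stops by time $T$ has $r-\theta c>0$. Backward induction maximizes $r-\theta c$ over policies that stop by time $T$, with value functions
\[
V_T=\max\{0,M_T\},\qquad V_d=\max\{0,\,M_d,\,P_dV_{d+1}-\theta\}.
\]
By induction, $V_d$ is nondecreasing and $V_d-M_d$ is nonincreasing, and both are nonnegative. Consider the maximizing policy that accepts when $V_d=M_d$, otherwise rejects when $V_d=0$, and otherwise continues. By these monotonicity properties, it is a threshold policy.

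Its value is nonnegative at the start and in every state, and its reward is at most $1$. So its expected remaining duration never exceeds $1/\theta\le w/2$. Markov's inequality gives $\P(\tau>(b+1)w)\le\P(\tau>bw)/2$, which is the tail bound.

Now reject at time $qw$ if the policy has not stopped. This does not increase the cost, and it lowers the reward by at most $2^{-q}$. The result is a threshold policy of depth $qw$ with $r-\theta c\ge-2^{-q}$, and so with ROI at least $\theta-2^{-q}$. There are finitely many such policies, so we may let $\theta\uparrow\rs$.
\end{proof}

For a function $\phi$ on a finite set of reals, let $\TV(\phi)$ be the sum of its absolute differences at consecutive points.

\begin{lemma}\label{l:tv}
Let $S$ take finitely many real values. Let $Q\ge1$ be an integer, $v\ge1$, and $n\ge Qv$. With probability at least $1-Qe^{-v}$, every function $\phi$ satisfies
\[
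|\Eh\phi(S)-\E\phi(S)|\le\beta\bigl(2\TV(\phi)+Q\,\E|\phi(S)|\bigr),\qquad\text{where }\beta=200\sqrt{v/(Qn)} .
\]
\end{lemma}
\begin{proof}
Write $S=F(U)$, with $U$ uniform on $(0,1]$ and $F$ the quantile function of $S$. Split $(0,1]$ into $Q$ equal cells. Within a cell, let $x_0<\dots<x_m$ be its endpoints together with the jump points of $F$. Apply Lemma~\ref{l:chain} to $f_k=Q\,\I\{x_0<U\le x_k\}$, with $z_k=1+Q(x_k-x_0)\le2$ and $B=Q$. With probability at least $1-e^{-v}$, every interval $(x_0,x_k]$ has empirical frequency within $\beta$ of its probability.

Let $\varphi=\phi\circ F$, and let $V$ be its variation on the cell. By summation by parts, the cell contributes at most $\beta(V+|\varphi(x_m)|)$ to the deviation. Also, $|\varphi(x_m)|\le V+Q\int_{x_0}^{x_m}|\varphi|$. Summing over the cells proves the claim.
\end{proof}

\begin{lemma}\label{l:round}
There are absolute constants $\xi_0,C_0>0$ with the following property. Suppose that $\xi\le\xi_0$, and fix a round of DTS and an integer $0\le i\le q$. With probability at least $1-\delta e^{-i}/2$:
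\begin{enumerate}[label=(\alph*),nosep]
\item every threshold policy of depth $qw$ with $\P(\tau>bw)\le2^{-b}$ for all $b\ge0$ is retained;
\item every retained policy has $|\wh r-r|\le C_02^i\xi$ and $|\wh c-c|\le C_02^i\xi w$.
\end{enumerate}
\end{lemma}
\begin{proof}
We first bound the variations. Take a uniform sign sequence with sum $s$ and flip a uniformly chosen $-1$. The result is a uniform sequence with sum $s+2$. Hence, if $W$ is a coordinatewise monotone indicator, then $\phi_W$ is monotone and $\TV(\phi_W)\le1$.

For a threshold policy, let $A^t$ and $B^t$ indicate acceptance and rejection by time $t$. Raising a sample cannot lower any partial sum, so $A^t$ is nondecreasing and $B^t$ is nonincreasing in the samples. We have
\[
\I\{\tau>t\}=1-A^t-B^t,\qquad X_dA^t=2\,\I\{X_d=1\}A^t-A^t,\qquad Y_b=X_{bw+1}\bigl(A^{bw}-A^{(b-1)w}\bigr).
\]
Thus $\TV(\phi_W)\le6$ for $W\in\{H_b,D_b,Y_b\}$. Moreover $|W|\le H_b$, so $\E|\phi_W(S_{bw+1})|\le p_b:=\E H_b$.

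Apply Lemma~\ref{l:tv} to batch $b$ with $Q=2^b$ and $v=L+i+2b$. Its parameter $\beta$ is
\[
\beta_b=200\sqrt{\frac{L+i+2b}{2^bn_b}}\le200\,\xi\,2^{-3b/8}\sqrt{1+i+2b}.
\]
Since $2^b\le2^q\le2/\xi$, we have $2^b\beta_b\le400\,\xi^{3/8}\sqrt{1+3q}$. This is at most $1/10$ if $\xi_0$ is small enough, which also ensures $n_b\ge Qv$. The total failure probability is at most $\sum_{b\ge1}2^b\delta e^{-i-2b}\le\delta e^{-i}/2$. Outside the failure event, for all threshold policies of depth $qw$ and all $b$,
\begin{equation}\label{e:local}
|\wh W-\E W|\le\beta_b(12+2^bp_b),\qquad W\in\{H_b,D_b,Y_b\}.
\end{equation}

If $p_b\le2^{1-b}$, then $\wh H_b\le2^{1-b}+14\beta_b\le2^{2-b}$. This proves (a).

For a retained policy, \eqref{e:local} gives $2^bp_b\le4+(12+2^bp_b)/10$, so $2^bp_b\le6$. Each error in \eqref{e:local} is then at most $18\beta_b$. Since $\sum_b\beta_b=\cO(\xi\sqrt{1+i})=\cO(2^i\xi)$, this proves (b).
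\end{proof}

\section{Technical Lemmas for Theorem~\ref{t:lower}}\label{s:appC}
The Bretagnolle--Huber inequality \cite[Theorem~14.2]{ls} states that $P(E)+P'(E^c)\ge\frac12e^{-\KL(P,P')}$ for every event $E$. Since $\delta^{1/4}/4>\delta$ for $\delta\le1/8$,
\begin{equation}\label{e:bh}
\KL(P,P')\le L/4\quad\Longrightarrow\quad\max\{P(E),P'(E^c)\}>\delta .
\end{equation}
We also use the bound $\KL\le\chi^2$. Recall that $G=\sum_{n\le N}g(\sigma_n)$.

\begin{lemma}\label{l:moment}
There are an absolute constant $t_0>0$ and priors $\nu_t$, $|t|\le t_0$, with the following property. Let $\Pi$ contain $\pi_1^\circ$ and $\pi_2^\circ$, and let $0<t\le t_0$. Under $\nu_{\pm t}$, all losses are nonnegative, $\rs\ge1/9$, and the gap is $4t/13$. Every algorithm has $G=\Omega(\min\{Nt,L/t^2\})$ with probability greater than $\delta$ under one of these two priors.
\end{lemma}
\begin{proof}
For $|t|\le1/200$, let $\nu_t$ give the points $(-1,-\frac13,\frac13,1)$ the weights
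\[
\tfrac1{72}(5,51,3,13)+t\,(-1,3,-3,1).
\]
All weights are at least $1/40$, so $\KL(\nu_{-t},\nu_t)\le3200t^2$. The perturbation is a third difference, and so it vanishes on polynomials of degree at most two. Hence the law of $(X_1,X_2)$ does not depend on $t$. Direct computation gives
\[
\rho(\pi_1^\circ)=\tfrac19,\qquad c(\pi_2^\circ)=\tfrac{13}9,\qquad r(\pi_2^\circ)=\tfrac{13}{81}+\tfrac{4t}9,\qquad\rho(\pi_2^\circ)=\tfrac19+\tfrac{4t}{13}.
\]
Let $\lambda_t\ge1/9$ be the larger of the two ROIs.

\emph{Every other policy has constant loss.}
Relax a policy as follows: if it draws a third sample, it stops there and collects $\mu^+=\max\{\mu,0\}$. This cannot lower its reward or raise its cost. There are finitely many relaxed policies, and a relaxation equals $\pi_1^\circ$ or $\pi_2^\circ$ only if the original policy does. We maximize $r-c/9$ over relaxed policies under $\nu_0$, using the following values.
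\begin{center}
\begin{tabular}{lccc}
\toprule
First two samples $x$ & $\P(x)$ & $\E[\mu\mid x]$ & $\E[\mu^+\mid x]-\E[\mu\mid x]^+$\\
\midrule
$(1,1)$ & $5/18$ & $26/45$ & $17/180$\\
$(1,-1)$ or $(-1,1)$ & $1/6$ each & $-8/27$ & $1/54$\\
$(-1,-1)$ & $7/18$ & $-4/9$ & $1/252$\\
\bottomrule
\end{tabular}
\end{center}
Every entry in the last column is below $1/9$. So after two samples it is strictly best to stop, accepting only on $(1,1)$. After $X_1=-1$, it is then strictly best to reject. After $X_1=1$, which has probability $4/9$, accepting is worth $1/4$, and continuing is worth $\frac58\cdot\frac{26}{45}-\frac19=\frac14$. The only maximizers are therefore $\pi_1^\circ$ and $\pi_2^\circ$, and the maximum is $0$.

By continuity in $t$ of the finitely many relaxed values, there are absolute constants $\kappa,t_0>0$ such that
\[
\lambda_tc(\pi)-r(\pi)\ge\kappa\qquad\text{for all }|t|\le t_0\text{ and all }\pi\notin\{\pi_1^\circ,\pi_2^\circ\}.
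\]
Thus $\rs=\lambda_t$, and each such $\pi$ has $g\ge\kappa$. As $c\le9(1+g)$, it also has $\rs-\rho(\pi)\ge\kappa/(9+9\kappa)$. After decreasing $t_0$, the gap is $4|t|/13$.

\emph{Only those policies are informative.}
Let $m=\lfloor L/(12800t^2)\rfloor$. Halt the algorithm just before it would run a policy outside $\{\pi_1^\circ,\pi_2^\circ\}$ for the $(m+1)$-st time. A task run with $\pi_1^\circ$ or $\pi_2^\circ$ produces observations with the same law under both priors. Any other task contributes at most $\KL(\nu_{-t},\nu_t)$ to the divergence, by data processing. By the chain rule, the laws of the halted histories have divergence at most $3200t^2m\le L/4$.

Let $E$ be the event that the algorithm completes $N$ tasks without being halted and runs $\pi_2^\circ$ at least $N/2$ times. Under $\nu_{-t}$, the event $E$ implies $G\ge2Nt/13$. Under $\nu_t$, its complement implies $G\ge\min\{\kappa(m+1),2Nt/13\}$ for the original algorithm. Now apply \eqref{e:bh}.
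\end{proof}

\begin{lemma}\label{l:rare}
Let $K\ge9$ and $0<t\le1/2$. There are a nested class of $K$ policies and two priors under which all available policies have nonnegative loss, $\rs\ge1/14$, and the gap is at least $t/63$. Every algorithm has $G=\Omega(\min\{Nt,KL/t\})$ with probability greater than $\delta$ under one of these priors.
\end{lemma}
\begin{proof}
Let $\tau_1=1$, and $\tau_k=2$ for $1<k<K$. Let $\tau_K=3$ if $X_1=X_2$, and $\tau_K=K$ otherwise. The decision function accepts every sequence of length one, rejects every sequence of length two, and accepts a longer sequence when $X_1=1$.

For $s=\pm t$, let $p_s=2(1+s)/(K-3)\le1/2$. Let $\nu'_s$ give the points $(-1,0,1)$ the weights $\bigl(\frac37(1-p_s),\,p_s,\,\frac47(1-p_s)\bigr)$. Then $c_K=3+(K-3)p_s/2=4+s$, and
\[
\rho_1=\frac{1-p_s}7,\qquad\rho_K=\frac{1-p_s}7\cdot\frac4{4+s},\qquad\rho_k=0\quad(1<k<K).
\]
So $\pi_1$ is optimal for $s=t$ and $\pi_K$ is optimal for $s=-t$, in both cases with gap at least $t/63$. All rewards are nonnegative and $\rs\ge1/14$, so extra samples and forced rejections cannot lower a loss. Moreover,
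\[
\KL(\nu'_{-t},\nu'_t)\le\frac{(p_t-p_{-t})^2}{p_t(1-p_t)}\le\frac{16t^2}{K-3}\le\frac{24t^2}K .
\]

Let $n=\min\{N,1+\lfloor KL/(96t^2)\rfloor\}$. The first $n$ choices of the algorithm depend on only $n-1$ tasks, so their laws under the two priors have divergence at most $L/4$. Let $E$ be the event that index $K$ is chosen in fewer than $n/2$ of these $n$ tasks. We have $G\ge nt/126$ on $E$ under $\nu'_{-t}$, and on $E^c$ under $\nu'_t$. Now apply \eqref{e:bh}.
\end{proof}

\end{document}
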